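# Colors versus Color Sum in Edge Colorings of Multigraphs

Claude

*Autonomous unpublished manuscript*

A schedule of unit-length biprocessor jobs is an edge coloring of a multigraph. Its makespan is the number of colors, and its total completion time is the sum of the colors of the edges. We ask how much of one objective must be given up for the other.

Let $\chi'$ denote the chromatic index. For $0\le x\le 1/6$ and $\varepsilon>0$, we show that every multigraph has an edge coloring with at most $(1+x+\varepsilon)\chi'+O_\varepsilon(1)$ colors whose (unweighted) sum is within a factor $1+\frac{(1-6x)^2}{11-6x^2}+\varepsilon$ of the minimum. A family of six-vertex multigraphs forces a factor tending to $1+\frac{(1-6x)^2}{11}$. The two curves differ by less than $10^{-4}$ and agree at both ends. Asymptotically, then, a near-minimum sum costs a worst-case factor of exactly $7/6$ in colors, and a near-minimum number of colors costs a worst-case factor of exactly $12/11$ in the sum. The proof follows the dual of a configuration LP through time, using Edmonds' matching algorithm. We also show combinatorially that every coloring of exactly minimum sum uses at most $(5\chi'+2)/4$ colors.

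Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; G.2.2 [**Discrete Mathematics**]: Graph Theory

Additional Key Words and Phrases: Sum Edge Coloring, Bicriteria Scheduling, Configuration LP, Edge Strength

## 1. INTRODUCTION

Let $G=(V,E)$ be a loopless multigraph with $m$ edges and maximum degree $\Delta$. Its vertices are processors, and each edge is a unit job that occupies both of its ends. A schedule is a partition of $E$ into matchings $M_1,\dots,M_L$. The smallest possible $L$ is the chromatic index $\chi'$. The smallest possible *sum* $\sum_i i|M_i|$ is denoted $opt(G)$.

Each objective has been studied at length on its own. The chromatic index is asymptotically equal to its fractional relaxation [Kahn 1996] and has an asymptotic approximation scheme [Sanders and Steurer 2008]. The sum is APX-hard [Marx 2009]. Bar-Noy et al. [1998] approximated it within 2, and Halldórsson, Kortsarz and Sviridenko [2011] within 1.8298.

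The last of these algorithms rounds a configuration LP that has $2\Delta-1$ time slots, which can be nearly twice the optimal makespan. This suggests our question. *How many slots does a good sum need, and what does it cost to allow fewer?*

In some classes there is essentially no conflict. The least number of colors in a minimum sum coloring is called the *edge strength*. For simple graphs it is at most $\Delta+1$, although it can exceed $\chi'$ [Mitchem et al. 1997; Hajiabolhassan et al. 2000]. It equals $\chi'$ for bipartite multigraphs and for multicycles [Cardinal et al. 2010].

For general multigraphs, the best trade-off we are aware of comes from theorems that apply to almost any scheduling problem. Stein and Wein [1997] showed that one schedule can be within a factor 1.88 of both optima. Aslam et al. [1999] improved this to the pair of factors $(1+x,\ e^x/(e^x-1))$ for makespan and sum, where $0<x\le1$. This gives 1.806 for both, and no finite guarantee on the sum as $x\to0$.

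*Related problems.* For vertex colorings, a minimum sum can require arbitrarily many more colors than the chromatic number [Erdős et al. 1990]. Rohwedder and Schnaars [2026] schedule the edges of a multigraph under group completion times. Their method of rounding into blocks of slots is the model for our rounding step.

Our main tool is a continuous-time form of the configuration LP. Its dual assigns a price $z_e$ to each edge, and at time $t$ an optimal schedule runs a maximum weight matching for the weights $z_e-t$. A single run of Edmonds' algorithm solves all of these matching problems, with $t$ as its clock. The speed at which that algorithm can dissolve a blossom determines the trade-off.

### 1.1 Our results

For $0\le x\le 1/6$, let
$$\rho(x)=1+\frac{(1-6x)^2}{11-6x^2}.$$

THEOREM 1.1. *For every $\varepsilon>0$ there is a constant $C$ such that, for every $x\in[0,1/6]$, every multigraph has an edge coloring with at most $(1+x+\varepsilon)\chi'+C$ colors and sum at most $(\rho(x)+\varepsilon)\,opt(G)$. For fixed $\varepsilon$ and rational $x$, any given coloring of sum $S$ can be converted in polynomial time into one with at most this many colors and sum at most $(\rho(x)+\varepsilon)S$.*

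Taking $x=0.04695$ shows that, once $\chi'$ is large, a single coloring is within a factor $1.047$ of both optima, in place of 1.806.

THEOREM 1.2. *For every even $k$ there is a six-vertex multigraph with $\chi'=3k$ in which, for every $x\in[0,1/6]$, each coloring with at most $(1+x)\chi'$ colors has sum at least $\left(1+\frac{(1-6x)^2}{11}-O(1/k)\right)opt(G)$. Each of its minimum sum colorings uses at least $7\chi'/6$ colors.*

Since $\rho(0)=12/11$ and $\rho(1/6)=1$, both ends of the asymptotic trade-off are determined exactly. In between, a gap of less than $10^{-4}$ remains.

Theorem 1.1 allows a small loss in the sum. For colorings of exactly minimum sum we have a bound that holds for every value of $\chi'$.

THEOREM 1.3. *Every minimum sum edge coloring of a multigraph uses at most $(5\chi'+2)/4$ colors.*

For exact optima, the asymptotic worst-case ratio thus lies between $7/6$ and $5/4$. We do not determine it.

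## 2. AN OVERVIEW OF THE MAIN ARGUMENT

The worst example is a triangle with a pendant edge at each corner, all six edges having the same multiplicity. A shortest schedule must run a triangle edge in every round. A cheap schedule starts by running the three pendant edges together, and this leaves the triangle idle.

For a general multigraph, we pass to fractional schedules and scale time so that the shortest one has length 1. Suppose that a deadline $T=1+x$ raises the cost. No vertex can be busy throughout, so the dual solution at time $T$ is supported on odd sets. Follow one such set $B$ backward in time.

The vertices of $B$ are idle for a total time of at least $3x$, and only one of them can be idle at a time. This delays the moment at which the dual value of $B$ can start to fall. On the other hand, that value must reach zero no later than the clock reaches $x$, because $B$ does not have enough edges to stay full any longer. The two requirements conflict when $x\ge1/6$.

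For smaller $x$, the same timing information tells us how to change the prices into a lower bound on *all* schedules. We lower them near the odd sets and then scale them globally. Finally, we round the fractional schedule in blocks of constant length.

## 3. THE TRADE-OFF VIA CONFIGURATION LP

An *odd set* is a set $B\subseteq V$ of odd size at least 3. Let $E(B)$ be the set of edges inside $B$, and let $k_B=(|B|-1)/2$. Put
$$\chi^*=\max\Big\{\Delta,\ \max_B |E(B)|/k_B\Big\}\le\chi'.$$

A *fractional schedule* runs finitely many matchings in succession, for real durations, so that each edge is processed for total time 1. Write $M(t)$ for the matching at time $t$, which is empty after the schedule ends. The *cost* of the schedule is $\int_0^\infty t|M(t)|\,dt$. By the matching polytope theorem [Edmonds 1965], the shortest fractional schedule has length $\chi^*$.

Let $\Phi(T)$ be the least cost of a fractional schedule of length at most $T$, and let $\Phi(\infty)$ be the least cost with no deadline. A coloring of sum $S$ is a fractional schedule of cost $S-m/2$. The configuration LP with $\Psi$ slots is the same problem with $t$ rounded up to an integer in the cost, so its value lies between $\Phi(\Psi)$ and $\Phi(\Psi)+m$.

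Until Section 3.3, we divide all times by $\chi^*$. Each edge is then processed for time $\mu=1/\chi^*$, and in every schedule:

(∗) *Each vertex is busy for time at most 1, and the edges inside an odd set $B$ are processed for total time at most $k_B$.*

### 3.1 The dual solution

Fix $T=1+x$ with $x>0$, and write $\Phi=\Phi(T)$. For $z\in\mathbb R^E$ and $N\subseteq E$, let $z(N)=\sum_{e\in N}z_e$. Define
$$F_z(t)=\max\{z(N)-t|N| : N\text{ is a matching, possibly empty}\}.$$

PROPOSITION 3.1. *There are a schedule $M(\cdot)$ of length at most $T$ and cost $\Phi$, and a vector $z$, such that $M(t)$ attains $F_z(t)$ for all but finitely many $t\in[0,T]$. With $\Lambda=F_z(T)$,*
$$\int_0^T F_z(t)\,dt=\Phi+T\Lambda,\qquad \mu z(E)=2\Phi+T\Lambda. \tag{1}$$
*If $\Lambda=0$, then $\Phi=\Phi(\infty)$.*

PROOF. Let $d_N$ be the duration of the nonempty matching $N$, and let $c_j=\sum_{|N|\ge j}d_N$. The cheapest order is by non-increasing size, and it costs $\frac12\sum_jc_j^2$. (Gavenčiak et al. [2017] use the same convex form for sum coloring.) We minimize this convex function subject to $d\ge0$, to $\sum_{N\ni e}d_N=\mu$ for each $e$, and to $c_1\le T$.

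The constraints are linear, so an optimum has Lagrange multipliers $z_e$ and $\Lambda\ge0$. They satisfy $\Lambda(T-c_1)=0$ and
$$z(N)\le\Lambda+\sum_{j\le|N|}c_j,\qquad\text{with equality if } d_N>0 .$$
Hence $z(N)-t|N|\le\Lambda+\sum_j(c_j-t)^+$ for every matching $N$. Away from breakpoints, $M(t)$ attains equality. Indeed, for $t<c_1$ its size is the number of $j$ with $c_j>t$, and for $c_1<t<T$ both sides are 0.

So $F_z(t)=\Lambda+\sum_j(c_j-t)^+$ on $[0,T]$. This gives $F_z(T)=\Lambda$ and the first identity. The second follows from $\mu z(E)=\int_0^T z(M(t))\,dt$. If $\Lambda=0$, the same multipliers certify optimality without the constraint $c_1\le T$. □

We fix this schedule and this $z$. The next proposition lists the invariants of Edmonds' weighted matching algorithm.

PROPOSITION 3.2 [Edmonds 1965; see Galil 1986]. *There are continuous functions $y_v,w_B:[0,T]\to\mathbb R_{\ge0}$, one for each vertex $v$ and each odd set $B$, with the following properties.*

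(a) *For every $t$ and every edge $e=uv$,*
$$y_u(t)+y_v(t)+\sum_{B\supseteq e}w_B(t)\ge z_e-t,\qquad F_z(t)=\sum_vy_v(t)+\sum_Bk_Bw_B(t).$$

(b) *The range $[0,T]$ splits into finitely many intervals. On each, $w$ is supported on a laminar family of odd sets, called blossoms. Each maximal blossom, and each vertex in no blossom, has a sign $\kappa\in\{1,0,-1\}$, and the vertices of a maximal blossom inherit its sign. When $t$ decreases by $\delta$ within the interval, $y_v$ increases by $(1-\kappa)\delta/2$, the value $w_B$ of a maximal blossom increases by $\kappa\delta$, and all other $w_B$ stay fixed.*

To match the usual description, run the algorithm on the weights $z$, with all vertex duals initially equal to a large common value. Let $t/2$ be the common dual value of the exposed vertices, and write the dual value of $v$ as $y_v+t/2$. The signs $1,0,-1$ stand for outer, unlabeled and inner. If the matching becomes perfect, $t$ continues to decrease with all signs 0. Part (a) is dual feasibility together with complementary slackness for the current matching.

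We use three immediate consequences of (b).

- **(P1)** Each $y_v$ is non-increasing and 1-Lipschitz in $t$.
- **(P2)** While $w_B>0$, the values $w_C$ with $C\subsetneq B$ are constant, and so is $t+2y_v(t)+\sum_{C\supseteq B}w_C(t)$ for each $v\in B$.
- **(P3)** While $w_B$ is changing, $w_C=0$ for all $C\supsetneq B$.

For a matching $N$, let $\mathrm{def}_B(N)=k_B-|N\cap E(B)|$. Summing (a) over the edges of $N$ gives
$$z(N)-t|N|\le F_z(t)-\sum_{v\text{ exposed by }N}y_v(t)-\sum_Bw_B(t)\,\mathrm{def}_B(N). \tag{2}$$
So for almost every $t$, the matching $M(t)$ covers every $v$ with $y_v(t)>0$, and it has $k_B$ edges inside every $B$ with $w_B(t)>0$. In particular,
$$y_v(T)=0\quad\text{for every }v, \tag{3}$$
since otherwise (P1) would keep $v$ busy for time $T>1$.

### 3.2 Analysis

*Outline of the proof.* We slice the dual solution at time $T$ into layers, and record the time at which each layer is removed. Lemma 3.4 bounds these times and already yields the constant $7/6$. We then lower the prices layer by layer. Lemma 3.5 bounds the effect on the maximum weight matchings. Lemma 3.6 turns this into a lower bound on $\Phi(\infty)$ with an error term, and Lemma 3.7 shows that the error term is non-negative.

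*Proof details.* Let $\mathcal B$ be the laminar family of sets with $w_B(T)>0$. For $B\in\mathcal B$, put $h_B=\sum_{C\supseteq B}w_C(T)$.

*Definition* 3.3. A *layer* is a pair $(B,s)$ with $B\in\mathcal B$ and $h_B-w_B(T)<s\le h_B$. Its *level* is $s$. Its *removal time* $\tau$ is the largest $t\in[0,T]$ with $w_B(t)\le h_B-s$. The *chain* of $C\in\mathcal B$ consists of the layers $(B,s)$ with $B\supseteq C$.

Distinct layers of the same level have disjoint sets. The chain of $C$ has exactly one layer at each level in $(0,h_C]$. An integral over layers means $\sum_B\int ds$. For example, (a) and (3) give
$$\Lambda=\int_{\text{all layers}}k_B . \tag{4}$$

LEMMA 3.4. *Every layer $(B,s)$ has a removal time $\tau$, and the following hold.*

(i) *For $v\in B$, we have $y_v(\tau)=(T+s-\tau)/2$.*

(ii) *$x\le\tau\le 1-5x-s$.*

(iii) *If a layer $(B',s')$ of the same chain has $s'>s$, then its removal time satisfies $\tau'\le\tau-(s'-s)$.*

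PROOF. By (∗), $w_B$ cannot be positive on an interval longer than 1. So $\tau$ exists. As $w_B>h_B-s\ge0$ on $(\tau,T]$, we also get $\tau\ge x$. Note that $\tau<T$.

Just to the right of $\tau$, the function $w_B$ is changing. By (P3) and continuity, $\sum_{C\supseteq B}w_C(\tau)=h_B-s$. Then (P2) and (3) give $\tau+2y_v(\tau)+h_B-s=T+h_B$, which is (i).

By (i) and (P1), every $v\in B$ satisfies
$$y_v(t)\ge\frac{T+s-\tau}{2}-(t-\tau)^+ . \tag{5}$$
This is positive for $t<\gamma$, where $\gamma=(T+s+\tau)/2$. We have $\gamma>\tau$, and $\gamma\le T$ by (3). Before time $\gamma$, all vertices of $B$ are busy. Between $\gamma$ and $T$ we have $w_B>0$, so at most one of them is idle. By (∗), $|B|T-(T-\gamma)\le|B|$. Hence $T-\gamma\ge3x$, which is the upper bound in (ii).

For (iii), note that $B'\subseteq B$ and that $w_{B'}>h_{B'}-s'$ on $(\tau,T]$. The latter is clear if $B'=B$, and follows from (P2) otherwise. So $\tau'\le\tau$. For $v\in B'$, (i) and (P1) give
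$$\frac{(s'-s)+(\tau-\tau')}{2}=y_v(\tau')-y_v(\tau)\le\tau-\tau'. \qquad\square$$

By (ii), every layer has $0<s\le1-6x$. For $x=1/6$ there are therefore no layers, so $\Lambda=0$ and
$$\Phi(7/6)=\Phi(\infty). \tag{6}$$

Now let $0<x<1/6$. Set $D=1-6x$, and define $Q>0$ by $6Q^2=T^2+(1-2x)^2$. Then $36Q^2=11-6x^2+D^2$ and $(1-2x)/2\le Q\le T$. We use the positive parameters
$$b=\frac{D}{6Q-D},\qquad a=\frac1{1+b},\qquad\theta=\frac{1+b}6,\qquad\lambda=bQ,\qquad s_0=bT+\lambda .$$
Direct substitution gives
$$\lambda=\theta D,\qquad T+s_0=7\theta,\qquad 2a-a^2=1-\frac{D^2}{36Q^2}=\frac1{\rho(x)} . \tag{7}$$

Call a layer *low* if $s\le s_0$. A layer with $s>s_0$ is an *edge layer* if $\tau\le\theta$, and a *vertex layer* if $\tau>\theta$. For a vertex layer, put $\sigma=(T-\tau-s_0)/2$. Then $T-\sigma>\tau$, and $\sigma\ge3x$ by Lemma 3.4(ii).

An edge layer lowers the prices of the edges inside its set. A vertex layer lowers the prices of all edges that meet its set. Precisely, let
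$$r_e=\int_{\text{edge}}\mathbf 1[e\subseteq B]+\int_{\text{vertex}}\frac{|e\cap B|}2,\qquad R=\int_{\text{edge}}k_B+\int_{\text{vertex}}\Big(k_B+\frac12\Big).$$
By (∗), $\mu r(E)\le R$.

LEMMA 3.5.
$$\int_0^\infty F_{z-r}(t)\,dt\le\Phi+T(\Lambda-R)+\int_{\rm low}k_Bs+\int_{\rm edge}k_B\tau+\int_{\rm vertex}\frac\sigma2 .$$

PROOF. First let $t\le T$, and let $N$ be a matching. Let $\mathrm{ex}_B(N)$ be the number of vertices of $B$ exposed by $N$. Then $\mathrm{ex}_B(N)\le1+2\,\mathrm{def}_B(N)$, and
$$r(N)=R-\int_{\rm edge}\mathrm{def}_B(N)-\int_{\rm vertex}\frac{\mathrm{ex}_B(N)}2 .$$
We pay for most of these two integrals with the two sums in (2).

A layer $(B,s)$ with $\tau<t$ has $s>h_B-w_B(t)$. For a fixed $B$, such layers thus have measure at most $w_B(t)$. So
$$\sum_Bw_B(t)\,\mathrm{def}_B(N)\ge\int_{\tau<t}\mathrm{def}_B(N).$$
For a vertex layer with $t\le T-\sigma$, inequality (5) gives $y_v(t)\ge(s-s_0)/2$ for all $v\in B$. The layers of this kind that contain a fixed $v$ thus have distinct levels in $(s_0,\,s_0+2y_v(t)]$. So
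$$\sum_{v\text{ exposed}}y_v(t)\ge\int_{{\rm vertex},\ t\le T-\sigma}\frac{\mathrm{ex}_B(N)}2 .$$

Two kinds of layers are not fully paid for. An edge layer with $t\le\tau$ leaves at most $k_B$. A vertex layer with $t>T-\sigma$ has $\tau<t$, so it leaves $\mathrm{ex}_B(N)/2-\mathrm{def}_B(N)\le1/2$. Therefore
$$F_{z-r}(t)\le F_z(t)-R+\int_{{\rm edge},\ t\le\tau}k_B+\int_{{\rm vertex},\ t>T-\sigma}\frac12 .$$
Integrating over $[0,T]$ and using (1) gives all the claimed terms except the one for low layers.

Now let $t>T$. For an edge $e$, put $h_e=\sum_{B\supseteq e}w_B(T)$. By (a) and (3), $z_e\le T+h_e$. The edge lies inside one layer at each level in $(0,h_e]$, so $r_e\ge(h_e-s_0)^+$. Thus $z_e-r_e-t$ is at most the measure of the low layers that contain $e$ and have $s>t-T$. A matching has at most $k_B$ edges inside $B$, so
$$F_{z-r}(t)\le\int_{{\rm low},\ s>t-T}k_B .$$
Integrating over $t>T$ gives the remaining term. □

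Define
$$\psi(\tau)=\begin{cases}\lambda-(\theta-\tau)&\text{if }\tau\le\theta,\\ \lambda-(\tau-\theta)/4&\text{if }\tau>\theta.\end{cases}$$
Let $g=bT-s$ on low layers, and $g=-\psi(\tau)$ on all other layers.

LEMMA 3.6. $\displaystyle\Phi(\infty)\ge\frac{\Phi}{\rho(x)}+a^2\int_{\rm all\ layers}k_B\,g .$

PROOF. Let $N(\cdot)$ be a fractional schedule of any length. For every $t$,
$$t|N(t)|\ge a\,(z-r)(N(t))-aF_{z-r}(t/a).$$
Integrating, its cost is at least $a\mu(z-r)(E)-a^2\int_0^\infty F_{z-r}(t)\,dt$. We substitute (1), the bound $\mu r(E)\le R$, and Lemma 3.5. Since $a=a^2(1+b)$, we obtain
$$\Phi(\infty)\ge(2a-a^2)\Phi+a^2\left[bT\Lambda-(b-x)R-\int_{\rm low}k_Bs-\int_{\rm edge}k_B\tau-\int_{\rm vertex}\frac\sigma2\right].$$

By (4), the bracket is an integral over layers. By (7), $bT-(b-x)=6\theta x=\theta-\lambda$. A low layer contributes $k_B(bT-s)=k_Bg$. An edge layer contributes $k_B(\theta-\lambda-\tau)=k_Bg$. A vertex layer contributes
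$$k_B(\theta-\lambda)-\frac{b-x+\sigma}{2}.$$
Here $b-x+\sigma$ is positive because $\sigma\ge 3x$, and it equals $(5\theta-\tau)/2$ by (7). As $k_B\ge1$, the contribution is at least $k_B\big(\theta-\lambda-(5\theta-\tau)/4\big)=k_Bg$. □

LEMMA 3.7. $\int_{\rm all\ layers}k_B\,g\ge0$.

PROOF. For $C\in\mathcal B$, let $n_C=k_C-\sum k_{C'}$, where $C'$ ranges over the maximal members of $\mathcal B$ properly contained in $C$. These are disjoint, so $n_C\ge0$. Also $k_B=\sum_{C\in\mathcal B,\,C\subseteq B}n_C$. Hence the integral equals $\sum_Cn_C\int_{\text{chain of }C}g$, and it suffices to treat one chain.

Let the levels of the chain be $(0,h]$. If $h\le s_0$, its integral is $bTh-h^2/2$. This is non-negative since $s_0=b(T+Q)\le2bT$.

Suppose that $h>s_0$. The low layers contribute $(b^2T^2-\lambda^2)/2$. By Lemma 3.4(ii), the other layers have $\tau\le\tau_0$, where $\tau_0=1-5x-s_0$. By (7),
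$$\tau_0-\theta=4\lambda-2b(1-2x)\ge0,\qquad\text{so}\qquad\psi(\tau_0)=\frac{b(1-2x)}2>0 .$$
By Lemma 3.4(iii), the layers of the chain whose removal times lie in a given interval have measure at most the length of that interval. Apply this to the intervals $\{\tau\le\tau_0:\psi(\tau)>c\}$ and integrate over $c>0$. It follows that the integral of $\psi(\tau)$ over the layers with $s>s_0$ is at most
$$\int_{-\infty}^{\tau_0}\psi(\tau)^+\,d\tau=\frac{\lambda^2}2+2\big(\lambda^2-\psi(\tau_0)^2\big)=\frac{5\lambda^2-b^2(1-2x)^2}2 .$$
So the whole chain contributes at least
$$\frac{b^2\big(T^2+(1-2x)^2\big)}2-3\lambda^2=3b^2Q^2-3\lambda^2=0. \qquad\square$$

We now return to the original time scale.

THEOREM 3.8. *For every multigraph and every $x\in[0,1/6]$,*
$$\Phi\big((1+x)\chi^*\big)\le\rho(x)\,\Phi(\infty).$$

PROOF. The case $x=1/6$ is (6), and Lemmas 3.6 and 3.7 cover $0<x<1/6$. As $x\to0$, the optimal duration vectors $(d_N)$ have a convergent subsequence. Its limit is a schedule of length at most $\chi^*$ and cost at most $\rho(0)\Phi(\infty)$. □

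### 3.3 From fractional schedules to colorings

The next lemma is obtained by known rounding methods. Its proof is in the appendix.

LEMMA 3.9. *For every $\eta>0$ there are a constant $C_0$ and a polynomial-time algorithm that, given $G$ and a rational $H\in[\chi^*,2\chi^*]$, finds an edge coloring with at most $(1+\eta)H+C_0$ colors and sum at most $(1+\eta)\Phi(H)+C_0m$.*

PROOF OF THEOREM 1.1. By continuity of $\rho$, it suffices to treat rational $x$. Take $\eta=\varepsilon/4$ and $J=\lceil2C_0/\varepsilon\rceil$. Keep the first $J$ classes of the given coloring. Let $G'$ consist of the remaining $m'$ edges, and let $S'$ be the sum of their colors. Then $m'\le S'/J$, and $G'$ has a fractional schedule of cost at most $S'-Jm'$.

Apply Lemma 3.9 to $G'$ with $H=(1+x)\chi^*(G')$, and add $J$ to the resulting colors. In all, we use at most $(1+\eta)(1+x)\chi'+C_0+J$ colors. By Theorem 3.8, the new colors of $G'$ sum to at most
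$$Jm'+(1+\eta)\rho(x)(S'-Jm')+C_0m'\le\Big((1+\eta)\rho(x)+\frac{C_0}J\Big)S'\le(\rho(x)+\varepsilon)S' .$$
For the existence claim, start from a minimum sum coloring. □

**Remark:** If the average degree $\bar d$ is large, no initial coloring is needed. The degree bound of Bar-Noy et al. [1998] gives $opt(G)\ge m(\bar d+1)/2$. So Lemma 3.9, applied to $G$ itself, achieves the ratio $\rho(x)+\varepsilon+O_\varepsilon(1/\bar d)$ with the same bound on the colors.

### 3.4 The lower bound

PROOF OF THEOREM 1.2. Take a triangle with a pendant edge at each corner, and give all six edges multiplicity $k$. Then $\Delta=3k$. Pairing each pendant edge with a copy of the opposite side shows that $\chi'=3k$.

A matching has at most three edges. Given a coloring, let $3kc_j$ be the number of classes with at least $j$ edges, so that $c_1+c_2+c_3=2$. The sum of the coloring is at least
$$\sum_{j=1}^3\binom{3kc_j+1}{2}=9k^2\cdot\frac{c_1^2+c_2^2+c_3^2}{2}+3k,$$
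with equality when the classes are in non-increasing order of size.

The triangle edges lie in $3k$ distinct classes, none of which has three edges. So if $c_1=1+u$, then $0\le c_3\le u$. For $u\le1/6$, the bound above is smallest when $c_3=u$ and $c_2=1-2u$. Its value is then
$$9k^2\cdot\frac{11+(1-6u)^2}{12}+3k,$$
which is strictly decreasing on $[0,1/6]$.

The value at $u=1/6$ is attained. Use $k/2$ classes of three pendant edges, then $3k/2$ classes consisting of a pendant edge and an opposite edge, and then $3k/2$ single edges. Both claims follow. □

## 4. A COMBINATORIAL BOUND FOR EXACT OPTIMA

We now prove Theorem 1.3. The odd cycle argument in Lemma 4.2 is classical for the chromatic index [Andersen 1977; Hochbaum et al. 1986], and we check that it does not increase the sum. The final exchange is the step that is particular to the sum objective.

We may assume $\chi'\ge2$. Suppose that a minimum sum coloring uses $L+1>(5\chi'+2)/4$ colors. Put $j=L-\chi'$, so that
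$$4j\ge\chi'-1\quad\text{and}\quad j\ge1. \tag{8}$$
Delete all but one of the edges of color $L+1$. Let $S$ be the sum of the colors of the edges colored $1,\dots,L$. By minimality, the remaining multigraph has no coloring with colors $1,\dots,L$ and sum at most $S+L$. We shall construct one.

A *tight coloring* is a proper coloring of all remaining edges but one, with colors $1,\dots,L$ and sum at most $S$. In a tight coloring each vertex misses at least $j$ colors, and each end of the uncolored edge misses at least $j+1$. To *swap* a maximal two-colored path or a two-colored cycle is to interchange its colors. The first step appears in [Cardinal et al. 2010].

*Observation* 4.1. Let $uv$ be the uncolored edge of a tight coloring. If $u$ misses $\alpha$ and $v$ misses $\beta$, then $\alpha\ne\beta$, and the $\alpha\beta$-path from $u$ ends at $v$.

PROOF. If $\alpha=\beta$, give $uv$ this color. If the path ends elsewhere, swap it and give $uv$ the color $\beta$. In both cases the sum increases by $\alpha$ or $\beta$, which is at most $L$. □

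LEMMA 4.2. *In a tight coloring with uncolored edge $uv$, there is a triangle $K=\{u,v,w\}$ such that every color missing at a vertex of $K$ appears on the opposite side.*

PROOF. The path of Observation 4.1 forms an odd cycle $Z$ with $uv$. By recoloring $Z$ with $\alpha$ and $\beta$, we can make any of its edges the uncolored one without changing the sum.

Suppose that $Z$ has at least five vertices. Each of them misses at least $j$ colors other than $\alpha$ and $\beta$, and $5j>L-2$ by (8). So two vertices $p,q$ of $Z$ miss a common color $\gamma\notin\{\alpha,\beta\}$.

Let $p'$ be the next vertex from $p$ toward $q$ on $Z$, and make $pp'$ the uncolored edge. By Observation 4.1, $p'$ does not miss $\gamma$, so $p'\neq q$. Choose $\delta\notin\{\alpha,\beta\}$ missing at $p'$. The $\gamma\delta$-path from $p$ ends at $p'$ and has even length. Swapping it gives a tight coloring in which $p'$ and $q$ miss $\gamma$. Repeating this step, we eventually reach $p'=q$, a contradiction.

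So $Z$ is a triangle $uvw$, with $\beta$ on $uw$ and $\alpha$ on $vw$. Varying $\beta$ with $\alpha$ fixed shows that every color missing at $v$ appears on $uw$. Symmetrically, every color missing at $u$ appears on $vw$. Finally, move $\alpha$ from $vw$ to the uncolored edge $uv$. The vertex $v$ still misses $\beta$, so the triangle of the new coloring is again $K$. Hence every color that was missing at $w$ appears on $uv$. □

Let $X$ be the set of colors missing at vertices of $K$. Each is missing at exactly one of them, so $|X|\ge3j+2$. No edge with a color in $X$ leaves $K$. We use two facts about $K$.

First, consider the uncolored edge together with the edges inside $K$ whose colors lie in $X$. Each side of $K$ contains such edges. We may permute their colors, including "uncolored", arbitrarily.

Second, $K$ is determined by the uncolored edge and the class of any one color missing at one of its ends. There are at least four such colors. So a swap that keeps the coloring tight does not change $K$.

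LEMMA 4.3. *In a tight coloring, let $\alpha\le L$ be a color on no edge inside $K$, and let $\gamma\in X$. Then no $\alpha\gamma$-path that avoids $E(K)$ joins two vertices of $K$. Moreover, $\alpha<\gamma$.*

PROOF. Since $\alpha\notin X$, an $\alpha$-edge leaves $K$ at each of its three vertices. Suppose that such a path joins two of them, and place $\gamma$ on the side between these two. This closes an even cycle. After swapping it, the coloring is tight, and $\gamma$ is missing at the third vertex but absent from the opposite side. This contradicts Lemma 4.2.

Now place $\gamma$ on $uv$ and swap the $\alpha\gamma$-path from $w$. The sum changes by $0$ or $\gamma-\alpha$. Afterwards $w$ misses $\alpha$, which is absent from $uv$. By Lemma 4.2 the new coloring is not tight, so $\gamma>\alpha$. □

PROOF OF THEOREM 1.3. Choose a tight coloring that minimizes the sum of the colors in $X$. The triangle $K$ spans at most $\chi'$ edges, and one of them is uncolored. So at least $j+1$ colors appear on no edge inside $K$. Fix such a color $\alpha\ge j+1$. By Lemma 4.3 and (8),
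$$\max X\ge\alpha+|X|\ge4j+3>\chi'+1 .$$

Let $uu'$ be the $\alpha$-edge at $u$, and let $\eta\le\chi'+1$ be a color missing at $u'$. Let $\delta$ be the least color of $X$ with $\delta\ge\eta$.

We may assume that $u'$ misses $\delta$. If it does not, then $\eta<\delta$ and $\eta\notin X$, and we swap the $\eta\delta$-path from $u'$. The path starts with a $\delta$-edge, so the sum does not increase. It cannot end in $K$, since the swap would then replace $\delta$ by $\eta$ in $X$, contrary to our choice. So $K$, $X$ and the $\alpha$-edges are unchanged, and $u'$ now misses $\delta$.

Let $\gamma=\min(X\setminus\{\delta\})$. Permute the colors inside $K$ so that $\gamma$ is on $uv$, $\delta$ is on $vw$, and the uncolored edge is $uw$. Then make three changes.

1. Swap the $\alpha\gamma$-path from $w$. By Lemma 4.3 it does not return to $K$, and the sum increases by at most $\gamma-\alpha$.
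2. Recolor $uu'$ with $\delta$.
3. Color $uw$ with $\alpha$.

All edges are now properly colored, and the sum is at most $S+\gamma+\delta-\alpha$.

If $\delta<\gamma$, these are the two least colors of $X$. By (8),
$$\gamma+\delta\le(L-3j)+(L-3j-1)\le L-j.$$
If $\gamma<\delta$, then $\gamma=\min X<\eta$, and none of the colors $\eta,\dots,\delta-1$ lies in $X$. So $\gamma\le L-3j-1-(\delta-\eta)$, and by (8),
$$\gamma+\delta\le L-3j+\chi'\le L+j+1 .$$
In both cases $\gamma+\delta-\alpha\le L$. This is the desired contradiction. □

## REFERENCES

ANDERSEN, L. D. 1977. On edge-colourings of graphs. *Math. Scand. 40*, 161–175.

ASLAM, J., RASALA, A., STEIN, C., AND YOUNG, N. 1999. Improved bicriteria existence theorems for scheduling. In *Proc. 10th ACM-SIAM Symposium on Discrete Algorithms*. arXiv:cs/0205008.

BAR-NOY, A., BELLARE, M., HALLDÓRSSON, M. M., SHACHNAI, H., AND TAMIR, T. 1998. On chromatic sums and distributed resource allocation. *Inf. Comput. 140*, 2, 183–202.

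BECK, J. AND FIALA, T. 1981. "Integer-making" theorems. *Discrete Appl. Math. 3*, 1–8.

CARDINAL, J., RAVELOMANANA, V., AND VALENCIA-PABON, M. 2010. Minimum sum edge colorings of multicycles. *Discrete Appl. Math. 158*, 12, 1216–1223.

EDMONDS, J. 1965. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards 69B*, 125–130.

ERDŐS, P., KUBICKA, E., AND SCHWENK, A. 1990. Graphs that require many colors to achieve their chromatic sum. *Congr. Numer. 71*, 17–28.

FEIGE, U., OFEK, E., AND WIEDER, U. 2002. Approximating maximum edge coloring in multigraphs. In *Proc. APPROX*. Lecture Notes in Computer Science, vol. 2462. Springer.

GALIL, Z. 1986. Efficient algorithms for finding maximum matching in graphs. *ACM Comput. Surv. 18*, 1, 23–38.

GAVENČIAK, T., KNOP, D., AND KOUTECKÝ, M. 2017. Integer programming in parameterized complexity: Three miniatures. arXiv:1711.02032.

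HAJIABOLHASSAN, H., MEHRABADI, M. L., AND TUSSERKANI, R. 2000. Minimal coloring and strength of graphs. *Discrete Math. 215*, 265–270.

HALLDÓRSSON, M. M., KORTSARZ, G., AND SVIRIDENKO, M. 2011. Sum edge coloring of multigraphs via configuration LP. *ACM Trans. Algorithms 7*, 2.

HOCHBAUM, D. S., NISHIZEKI, T., AND SHMOYS, D. B. 1986. A better than "best possible" algorithm to edge color multigraphs. *J. Algorithms 7*, 1, 79–104.

KAHN, J. 1996. Asymptotics of the chromatic index for multigraphs. *J. Combin. Theory Ser. B 68*, 233–254.

MARX, D. 2009. Complexity results for minimum sum edge coloring. *Discrete Appl. Math. 157*, 5, 1034–1045.

MITCHEM, J., MORRISS, P., AND SCHMEICHEL, E. 1997. On the cost chromatic number of outerplanar, planar, and line graphs. *Discuss. Math. Graph Theory 17*, 229–241.

ROHWEDDER, L. AND SCHNAARS, L. 2026. Graph scheduling with group completion times. In *Proc. European Symposium on Algorithms*. arXiv:2606.31530.

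SANDERS, P. AND STEURER, D. 2008. An asymptotic approximation scheme for multigraph edge coloring. *ACM Trans. Algorithms 4*, 2.

STEIN, C. AND WEIN, J. 1997. On the existence of schedules that are near-optimal for both makespan and total weighted completion time. *Oper. Res. Lett. 21*, 115–122.

## APPENDIX — The Rounding Lemma

We use blocks of slots as in [Rohwedder and Schnaars 2026], the rounding argument of Beck and Fiala [1981], and an estimate for odd sets of the kind used by Feige et al. [2002]. We also use the following theorem [Kahn 1996; Sanders and Steurer 2008]: for every fixed $\eta>0$, a multigraph can be edge colored in polynomial time with at most $(1+\eta)\chi^*+O_\eta(1)$ colors.

PROOF OF LEMMA 3.9. Let $\ell$ be a large integer that depends only on $\eta$. Divide time into $\lceil H/\ell\rceil$ blocks of length $\ell$, numbered from 1. Let $P$ be the matching polytope of the underlying simple graph, and let $m_f$ be the multiplicity of its edge $f$. Solve the linear program
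$$\text{minimize }\sum_{f,i}i\,\xi_{fi}\quad\text{subject to}\quad\sum_i\xi_{fi}=m_f\ \text{ for each }f,\qquad(\xi_{fi})_f\in\ell P\ \text{ for each }i .$$
This takes polynomial time by the ellipsoid method. A cheapest fractional schedule of length at most $H$ shows that the optimum is at most $\Phi(H)/\ell+m$.

We round each variable to its floor or its ceiling. Suppose that $n_0>0$ variables are fractional, and freeze the others. We preserve the sum $\sum_i\xi_{fi}$ for each $f$. We also preserve the load $\sum_{f\ni v}\xi_{fi}$ of each pair $(v,i)$ that has at least five fractional variables.

A sum of the first kind that contains a fractional variable contains at least two. Each variable occurs in two loads. So there are at most $n_0/2+2n_0/5<n_0$ nontrivial equations, and some nonzero direction preserves them all. Orient it so that the objective does not increase, and move along it until another variable becomes an integer. Repeat until all variables are integers.

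Let $G_i$ be the multigraph with $\xi_{fi}$ copies of each $f$. The $G_i$ partition the edges of $G$. A load starts to change only when it has at most four fractional variables, so $\Delta(G_i)\le\ell+3$. An odd set $B$ contains $|B|k_B$ pairs of vertices, and each variable increased by less than 1. Hence the number of edges of $G_i$ inside $B$ is at most
$$k_B\cdot\min\left\{\ell+|B|,\ (\ell+3)\frac{|B|}{|B|-1}\right\}.$$
Using the first bound for $|B|\le\sqrt\ell$ and the second otherwise, we get $\chi^*(G_i)\le\ell+O(\sqrt\ell)$.

For large $\ell$, the quoted theorem, applied with $\eta/2$, colors each $G_i$ with at most $(1+\eta)\ell$ colors. Concatenate these colorings in order. Every edge of $G_i$ gets a color at most $(1+\eta)\ell i$. So we use at most $(1+\eta)(H+\ell)$ colors, and their sum is at most $(1+\eta)(\Phi(H)+\ell m)$. The lemma holds with $C_0=(1+\eta)\ell$. □
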